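# Constraint priorities with constant penalties: a double-integrator augmented Lagrangian method for infeasible imitation learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the constraints of an imitation-learning problem conflict, the hierarchical augmented Lagrangian method of Andrews, Carpentier and Sathya ranks them by sending the ratio of two penalties to zero. We ask whether this ratio has to vanish. We show that it has a cost: with bounded penalties, the violations of the safety constraint are not summable. We then show that it is unnecessary. Any two constant penalties produce the hierarchy if the safety multiplier is extrapolated with momentum one. On convex quadratic programs, without any constraint qualification, only polylogarithmically many iterates then have error above $\epsilon$. The convergence is linear when the active hard constraints are independent. Finally, no time-invariant linear multiplier rule with finite memory can rank three levels, and every such rule that ranks two contains a double integrator.

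## I. INTRODUCTION

Behavioral cloning fits a policy $u$ to expert actions $u_t^*$ at states $\xi_t$ by minimizing
$$f(u)=\frac1T\sum_{t=1}^T\|u(\xi_t)-u_t^*\|^2+r(u),$$
where $r$ is a regularizer. One often adds a safety constraint $C_B(u)\in\mathcal K_B$ and a less important constraint $C_A(u)\in\mathcal K_A$. The two may be incompatible, as when a car must exceed its acceleration limit to avoid a pedestrian. Writing $d_j(u)=\operatorname{dist}(C_j(u),\mathcal K_j)$ for the violations, the natural target is
$$\operatorname*{lexmin}_{u\in\mathcal D}\ \big(d_B(u),\ d_A(u),\ f(u)\big).\tag{1}$$
When constraint $B$ is feasible, this is the trilevel problem of [1].

We work in the finite-dimensional convex setting, which covers policies that are linear in their parameters. The set $\mathcal D\subset\mathbb R^n$ is closed and convex. The function $f:\mathbb R^n\to\mathbb R$ is any convex function with bounded sublevel sets on $\mathcal D$. The map $C=(C_A,C_B)$ is continuous, $\mathcal K=\mathcal K_A\times\mathcal K_B$ is a closed convex cone with polar $\mathcal K^\circ$, and $\{(u,s)\mid s\in C(u)-\mathcal K\}$ is convex. We assume that the solution set $\mathrm{Sol}$ of (1) is nonempty, fix $\bar u\in\mathrm{Sol}$, and put $\bar f=f(\bar u)$.

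Define
$$\mathcal G=\{(u,s)\mid u\in\mathcal D,\ s\in C(u)-\mathcal K\},\qquad \mathcal S=\{s\mid \exists u,\ (u,s)\in\mathcal G\}.$$
By convexity, a unique $\bar s\in\mathcal S$ minimizes $(\|s_B\|,\|s_A\|)$ lexicographically. Problem (1) amounts to minimizing $f(u)$ subject to $(u,\bar s)\in\mathcal G$.

With constant penalties $\gamma_A,\gamma_B$, the augmented Lagrangian method (ALM) reaches a weighted compromise between the two constraints. The remedy in [1] is to let $\gamma_A/\gamma_B\to0$. Our question is whether the multiplier update can carry the priority instead, with the subproblem and its penalties left fixed.

### A. Related Works

For a single level of infeasible constraints, Chiche and Gilbert [2] prove that the ALM converges linearly to the closest feasible quadratic program (QP). The general convex case is treated in [3], [4]. Andrews, Carpentier and Sathya [1] introduce the two-penalty method and state its convergence, without a rate. We do not use their theorem.

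Yamakawa, Yamanaka and Yamashita [5] treat two levels of linear equalities, both possibly infeasible. Each of their iterations solves an additional weighted least-violation problem, in which the ratio of the weights tends to infinity. Diagonal methods for hierarchical problems also rely on a vanishing weight; see [6] and its references.

Hierarchical QPs can be solved level by level or by dedicated active-set methods [7], [8]. Our subject is instead what a single training loop can achieve through its multiplier update.

Multiplier updates are viewed as PI or PID controllers in [9], [10]. Our method applies the internal model principle [11], by which rejecting a ramp requires two integrators. This principle has been used for time-varying optimization [12]. Here the data are static, and the ramp is produced by the algorithm itself. Momentum in proximal methods, and the associated energy functions, are classical [13], [14]. There the momentum is below one and acts on all variables. We use it on one block, to change the limit.

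### B. Contribution

We prove a lower bound for the method of [1] under every admissible penalty schedule (Proposition 1). We then give a constant-penalty method, which stores one extra vector and solves the same subproblem. We prove its convergence for smooth convex constraints (Theorem 3) and its rate on QPs (Theorem 4). To our knowledge, this is the first extension of the linear rate of [2] to a single-loop ALM with prioritized constraints and bounded penalties. Theorem 6 shows that two levels is exactly the limit of this approach.

## II. THE DOUBLE-INTEGRATOR ALM

Our multipliers have the opposite sign to those of [1]. The augmented Lagrangian is
$$L(u,\hat\lambda)=f(u)+\sum_{j\in\{A,B\}}\frac1{2\gamma_j}\big\|\mathrm{Proj}_{\mathcal K_j^\circ}\big(\hat\lambda_j+\gamma_jC_j(u)\big)\big\|^2 .$$
An *ALM step from $\hat\lambda$* computes an approximate minimizer $u^k\in\mathcal D$ of $L(\cdot,\hat\lambda)$ and sets
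$$\lambda_j^k=\mathrm{Proj}_{\mathcal K_j^\circ}\big(\hat\lambda_j+\gamma_jC_j(u^k)\big),\qquad s_j^k=(\lambda_j^k-\hat\lambda_j)/\gamma_j .\tag{2}$$
Throughout, we require
$$f(u^k)+\langle\lambda^k,C(u^k)\rangle\le\inf_{u\in\mathcal D}\{f(u)+\langle\lambda^k,C(u)\rangle\}+\varepsilon_k,\qquad \sum_k\varepsilon_k<\infty .\tag{3}$$
Exact minimization gives $\varepsilon_k=0$, and every step satisfies $d_j(u^k)\le\|s_j^k\|$ (Appendix I).

The method of [1] takes $\hat\lambda=\lambda^{k-1}$ with varying penalties $\gamma_{A,k},\gamma_{B,k}$.

**Proposition 1.** *Suppose that $B$ is feasible and that the constraints conflict, meaning that $d_A(\tilde u)<d_A(\bar u)$ for some $\tilde u\in\mathcal D$. Run the method of [1] with any positive penalties such that $\sum_k\gamma_{A,k}=\infty$. If $\operatorname{dist}(u^k,\mathrm{Sol})\to0$, then for some $c>0$ and all large $N$,*
$$\sum_{k\le N}\gamma_{B,k}\,d_B(u^k)\ \ge\ c\sum_{k\le N}\gamma_{A,k}.$$
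*In particular, $\sum_kd_B(u^k)=\infty$ whenever $(\gamma_{B,k})$ is bounded.*

*Proof.* See Appendix I. ∎

The reason is that $\lambda_A$ grows without bound, so $\lambda_B$ must grow to balance it. But $\lambda_B$ grows only when safety is violated. We therefore let $\lambda_B$ retain its velocity.

> **Algorithm 1: Double-integrator ALM**
>
> **Require:** constants $\gamma_A,\gamma_B>0$, and any $\lambda^0,w^0$.
>
> **For** $k=1,2,\dots$
> 1. Set $\hat\lambda=(\lambda_A^{k-1},\ \lambda_B^{k-1}+w^{k-1})$.
> 2. Compute $(u^k,\lambda^k,s^k)$ by an ALM step from $\hat\lambda$.
> 3. Set $w^k=\lambda_B^k-\lambda_B^{k-1}$.

The middle level of (1) is $\min\{\frac12\|s_A\|^2\mid s\in\mathcal S,\ s_B=\bar s_B\}$. Its Lagrange multipliers form the set
$$W=\{p\mid \langle(\bar s_A,p),\,s-\bar s\rangle\ge0\ \text{ for all } s\in\mathcal S\}.$$

**Hypothesis 2.** Constraint $B$ is feasible, and $W\neq\emptyset$.

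This holds if $B$ alone satisfies Slater's condition on $\mathcal D$. It also holds if $B$ is feasible, $C_B$ is affine, and $\mathcal D,\mathcal K_B$ are polyhedral. No multiplier is required for the last level of (1).

**Theorem 3.** *Under Hypothesis 2, Algorithm 1 has the following properties.*

*(a) $\sum_k\|s^k-\bar s\|^2<\infty$, and $\lambda^k/k\to\gamma_A(\bar s_A,\bar p)$ for some $\bar p\in W$.*

*(b) Suppose also that $\mathcal D,\mathcal K$ are polyhedral and that $C$ has a locally Lipschitz derivative. Then $\operatorname{dist}\big(\frac1N\sum_{k\le N}u^k,\mathrm{Sol}\big)\to0$. If $f$ is strictly convex, then $u^k\to\bar u$.*

*Proof.* See Appendices II and III. ∎

Part (b) covers the acceleration and braking constraints of [1] for linearly parameterized policies.

We now turn to QPs, where $f$ is convex quadratic, $C$ is affine, and $\mathcal D,\mathcal K$ are polyhedral. The multipliers of the last level form a nonempty polyhedron
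$$\Lambda=\{\lambda\mid \bar f\le f(u)+\langle\lambda,s-\bar s\rangle\ \text{ for all }(u,s)\in\mathcal G\}.$$
Let $V=\operatorname{span}(\Lambda-\Lambda)$. We measure the degeneracy of the safety constraints by
$$\nu=\dim\{p\mid(0,p)\in V\}-\dim\{p\mid\Lambda+\mathbb R(0,p)=\Lambda\}.$$

**Theorem 4.** *Consider a QP, in which $B$ may itself be infeasible. Run Algorithm 1 with exact steps, and let $\delta_k=\operatorname{dist}(u^k,\mathrm{Sol})+\|s^k-\bar s\|$. Then*
$$\#\{k\mid\delta_k>\epsilon\}=O\big(\log^{\nu+1}(1/\epsilon)\big)\qquad(\epsilon\to0).$$
*In particular $\sum_k\delta_k<\infty$. If $\nu=0$, then $\delta_k=O(\theta^k)$ for some $\theta<1$.*

*Proof.* See Appendix IV. The constants may depend on the problem, the penalties and the run. ∎

**Remark 5.** Suppose that $B$ and $\mathcal D$ are given by scalar equalities and inequalities. Then $\nu=0$, whatever constraint $A$ is, in each of these cases:

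- $B$ is feasible, and the constraints of $B$ and $\mathcal D$ active at $\bar u$ have independent gradients.
- $B$ and $\mathcal D$ consist of equalities.

Indeed, if $(0,p)\in V$, two elements of $\Lambda$ differ by a positive multiple of $(0,p)$. Subtracting their KKT conditions shows that $C_B'(\bar u)^\top p$ lies in the span of the active normals of $\mathcal D$. In the first case $p$ is supported on active constraints, so $p=0$. In the second, adding any multiple of $(0,p)$ preserves the KKT conditions.

One might hope to rank three levels with three integrators, or with a better filter. For $m$ scalar equality constraints, a *stationary linear rule* consists of real matrices $P,Q,R$ and a positive diagonal matrix $\Gamma$. Starting from $\zeta^0=0$, it iterates
$$u^k=\operatorname*{argmin}_u\ f(u)+\langle P\zeta^{k-1},C(u)\rangle+\tfrac12\langle C(u),\Gamma C(u)\rangle,\qquad \zeta^k=Q\zeta^{k-1}+RC(u^k).$$
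The memory $\zeta$ has any finite dimension and may couple the levels. The transfer function of the rule is
$$H(x)=\Gamma+xP(I-xQ)^{-1}R.$$
The usual ALM has $H=\Gamma/(1-x)$. Algorithm 1, with $B$ listed first, has $H=\operatorname{diag}\big(\gamma_B(1-x)^{-2},\gamma_A(1-x)^{-1}\big)$.

A *test problem* has $u\in\mathbb R$, $f(u)=\frac\sigma2(u-u^*)^2$ with $\sigma>0$, and $C(u)=au-b$ with $a\neq0$. The constraints are listed by decreasing priority, and the first is feasible. A rule is *consistent* if $u^k$ converges to the lexicographic solution of every test problem.

**Theorem 6.** *A consistent stationary linear rule exists if and only if $m\le2$. For $m=2$, every consistent rule has a pole at $x=1$ of order exactly two in $H_{11}$ and exactly one in $H_{22}$.*

*Proof.* See Appendix V. ∎

In particular, PI and PID updates with constant gains cannot enforce a priority.

## III. TWO EXAMPLES IN CLOSED FORM

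*Emergency braking.* Let $u$ be the deceleration in excess of the comfort limit. Take $f(u)=u^2/2$, let $A$ be $u\le0$, and let $B$ be $u\ge1$. Start from zero multipliers and $w^0=0$. The safety shortfall is $x^k=1-u^k$, with $x^0=1$.

While the multipliers are positive, optimality reads $u^k=\lambda_B^k-\lambda_A^k$. The method of [1] then gives
$$x^k=\frac{x^{k-1}+\gamma_{A,k}}{1+\gamma_{A,k}+\gamma_{B,k}}.$$
Algorithm 1 with $\gamma_A=5$ and $\gamma_B=15$ gives $x^1=2/7$ and $21x^k=7x^{k-1}-x^{k-2}$, so that
$$|x^k|\le\sqrt{12/7}\cdot21^{-k/2}.$$
In both cases $u^k>0$, so the multipliers do stay positive. The table uses the penalties and the 15 outer iterations of the experiment in [1].

| Method | $(\gamma_{A,k},\gamma_{B,k})$ | $\lvert x^{15}\rvert$ |
|---|---|---|
| Equal penalties | $(15,15)$ | $>0.5$ |
| Vanishing ratio [1] | $(5/k,15)$ | $>0.02$ |
| Algorithm 1 | $(5,15)$ | $<2\cdot10^{-10}$ |

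*A degenerate problem.* When $\nu>0$, the count in Theorem 4 cannot in general be replaced by a linear rate. Take $u=(x,y)$, $\mathcal D=\{y\ge|x|\}$ and $f=x^2/2+y$. Let $B$ be $x=0$, with $\gamma_B=1$ and no constraint $A$. Then $\Lambda=[-1,1]$ and $\nu=1$.

A step leaves $\hat\lambda\in\Lambda$ unchanged, and otherwise halves its distance to $\Lambda$. For $\tau=4^{-j}$, the state $(\lambda,w)$ therefore evolves as
$$(1,\tau)\to(1+\tfrac\tau2,\tfrac\tau2)\to(1+\tfrac\tau2,0)\to(1+\tfrac\tau4,-\tfrac\tau4)\to(1,-\tfrac\tau4).$$
It reaches $(-1,-\tau/4)$ after $8/\tau$ further steps, during which $u^k$ is exactly optimal. The pattern then repeats symmetrically. From the initial state $(1,1)$ we obtain $\limsup_k k\,d_B(u^k)>0$, although only $O(\log(1/\epsilon))$ iterates have error above $\epsilon$.

## IV. CONCLUSION

Priority between two groups of constraints can be encoded in the order of the multiplier update. On QPs with conflicting constraints, this makes the total safety violation finite with constant penalties, which no bounded schedule for the method of [1] achieves.

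Some limits remain. Theorem 3 assumes a multiplier for the middle level, which the statement in [1] does not. We do not know whether the exponent $\nu+1$ is optimal when $\nu\ge1$. Our results do not cover neural policies. By Theorem 6, a third level requires a rule that is nonlinear, time-varying, or of infinite memory.

## APPENDIX I. THE ALM STEP AND PROOF OF PROPOSITION 1

**Step 1: properties of a step.** By Moreau's decomposition, $C(u^k)-s^k$ lies in $\mathcal K$ and is orthogonal to $\lambda^k\in\mathcal K^\circ$. Hence $(u^k,s^k)\in\mathcal G$ and $d_j(u^k)\le\|s_j^k\|$. Moreover, the inequality in (3) is equivalent to
$$f(u^k)+\langle\lambda^k,s^k\rangle\le f(u)+\langle\lambda^k,s\rangle+\varepsilon_k\qquad\text{for all }(u,s)\in\mathcal G.\tag{4}$$
In an exact step, $(u^k,s^k)$ minimizes $f(u)+\langle\hat\lambda,s\rangle+\sum_j\frac{\gamma_j}2\|s_j\|^2$ over $\mathcal G$. Linearizing the quadratic term at this minimizer gives (4) with $\varepsilon_k=0$.

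**Step 2: growth of the safety multiplier.** Let $g(\lambda)=\inf_{\mathcal G}\{f(u)+\langle\lambda,s\rangle\}$, which is finite at $\lambda^1$ by (4). For the method of [1], (4) gives
$$g(\lambda^k)\ge g(\lambda^{k-1})+\langle\lambda^k-\lambda^{k-1},s^k\rangle-\varepsilon_k\ge g(\lambda^{k-1})+\gamma_{A,k}\|s_A^k\|^2-\varepsilon_k .$$
Testing with $\tilde u$ and its smallest residual gives
$$g(\lambda^N)\le f(\tilde u)+d_A(\tilde u)\|\lambda_A^N\|+d_B(\tilde u)\|\lambda_B^N\|.$$
Since $\lambda_A^N=\lambda_A^0+\sum_{k\le N}\gamma_{A,k}s_A^k$, it follows that
$$d_B(\tilde u)\|\lambda_B^N\|\ge\sum_{k\le N}\gamma_{A,k}\|s_A^k\|\big(\|s_A^k\|-d_A(\tilde u)\big)-O(1).$$
Here $\|s_A^k\|\ge d_A(u^k)\to d_A(\bar u)>d_A(\tilde u)$. So $\|\lambda_B^N\|$ is eventually at least a positive multiple of $\sum_{k\le N}\gamma_{A,k}$.

**Conclusion.** The projection in (2) is nonexpansive, so $\|\lambda_B^k\|\le\|\lambda_B^{k-1}\|+\gamma_{B,k}d_B(u^k)$. Summing proves the proposition. ∎

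## APPENDIX II. AN ENERGY INEQUALITY

In Appendices II–IV we take $\gamma_A=\gamma_B=1$. This loses nothing: replacing $C_j$ by $\sqrt{\gamma_j}\,C_j$, $\lambda_j$ by $\lambda_j/\sqrt{\gamma_j}$ and $w$ by $w/\sqrt{\gamma_B}$ preserves $u^k$, $\mathrm{Sol}$ and $\nu$.

We will use Hoffman's bound [15]: for a consistent finite system of linear inequalities, the distance from any point to the solution set is at most a constant times its largest violation.

Put $e^k=s^k-\bar s$ and $\omega^k=w^k-k\bar s_B$. Thus $\omega^k=w^k$ when $B$ is feasible. The algorithm gives
$$\lambda^k-\lambda^{k-1}=(\bar s_A+e_A^k,\ \omega^k+k\bar s_B),\qquad\omega^k-\omega^{k-1}=e_B^k.\tag{5}$$
Define the dual gap and the energy by
$$\Phi(\lambda)=\sup_{(u,s)\in\mathcal G}\{\bar f-f(u)-\langle\lambda,s-\bar s\rangle\}\ge0,\qquad E_p^k=\Phi(\lambda^k)+\tfrac12\|\omega^k-p\|^2 .$$
By (4), for $k\ge1$,
$$\Phi(\lambda^k)\le\bar f-f(u^k)-\langle\lambda^k,e^k\rangle+\varepsilon_k.\tag{6}$$
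Call $p$ *admissible* if $\langle(\bar s_A,p),e^k\rangle\ge0$ for all large $k$. Every $p\in W$ is admissible. Write $\bar\omega^k=\frac1k\sum_{i=1}^k\omega^i$.

**Lemma 7.** *For all $p$ and all $k\ge2$,*
$$E_p^k+\tfrac12\|e^k\|^2+\langle(\bar s_A,p),e^k\rangle\le E_p^{k-1}+\varepsilon_k.\tag{7}$$
*If $W\ne\emptyset$, then:*

1. *$\sum_k\|e^k\|^2<\infty$, and the sequences $\Phi(\lambda^k)$ and $\omega^k$ are bounded;*
2. *$E_p^k$ and $\langle\omega^k,p-p'\rangle$ converge for all admissible $p,p'$;*
3. *at most one cluster point of $(\bar\omega^k)$ is admissible.*

*Proof.* Testing $\Phi(\lambda^{k-1})$ with $(u^k,s^k)$ and using (6) gives
$$\Phi(\lambda^k)-\Phi(\lambda^{k-1})\le-\langle e^k,\lambda^k-\lambda^{k-1}\rangle+\varepsilon_k.$$
Since $\bar s_B$ has least norm among the attainable $B$-residuals, $\langle\bar s_B,e_B^k\rangle\ge0$. By (5), therefore,
$$\Phi(\lambda^k)-\Phi(\lambda^{k-1})\le-\langle\bar s_A,e_A^k\rangle-\|e_A^k\|^2-\langle\omega^k,e_B^k\rangle+\varepsilon_k .$$
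Adding the identity
$$\tfrac12\|\omega^k-p\|^2-\tfrac12\|\omega^{k-1}-p\|^2=\langle\omega^k-p,e_B^k\rangle-\tfrac12\|e_B^k\|^2$$
proves (7).

For admissible $p$, (7) yields item 1 and the convergence of $E_p^k$. The difference $E_{p'}^k-E_p^k$ equals $\langle\omega^k,p-p'\rangle$ plus a constant, which completes item 2.

Item 3 is the ergodic Opial argument [16]. If $p,p'$ are admissible cluster points, then $\langle\bar\omega^k,p-p'\rangle$ converges. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. ∎

## APPENDIX III. PROOF OF THEOREM 3

**Step 1: part (a).** Here $\bar s_B=0$, and Lemma 7 gives square summability. By (5), $\lambda^k/k=(\bar s_A,\bar\omega^k)+o(1)$. For fixed $(u,s)\in\mathcal G$, divide
$$\bar f-f(u)-\langle\lambda^k,s-\bar s\rangle\le\Phi(\lambda^k)=O(1)\tag{8}$$
by $k$. This shows that every cluster point of $(\bar\omega^k)$ lies in $W$. By Lemma 7, $\bar\omega^k\to\bar p\in W$, which proves (a).

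Set $z^k=\lambda^k-k(\bar s_A,\bar p)$ and $q^k=\omega^k-\bar p=z_B^k-z_B^{k-1}$. Then $q^k$ is bounded and $z_B^k=o(k)$. By Cauchy–Schwarz, $z_A^k=O(\sqrt k)$.

Let $\Pi$ be the orthogonal projector onto $(W-W)^\perp$. By item 2 of Lemma 7, $(I-\Pi)q^k$ converges. Its means tend to zero, so
$$(I-\Pi)q^k\to0.\tag{9}$$

**Step 2: the bound $\Pi z_B^k=O(\sqrt k)$.** Let $J=C'(\bar u)$ and $\bar y=C(\bar u)-\bar s\in\mathcal K$. Choose finitely many generators $h_i$ of the tangent cone of $\mathcal D$ at $\bar u$, scaled so that $\bar u+h_i\in\mathcal D$. We claim that $p\in W$ if and only if $v=(\bar s_A,p)$ satisfies the finite linear system
$$v\in\mathcal K^\circ,\qquad\langle v,\bar y\rangle\ge0,\qquad\langle v,Jh_i\rangle\ge0\ \text{ for all } i.\tag{10}$$

Indeed, $p\in W$ means that $\langle v,C(u)-y-\bar s\rangle\ge0$ for all $u\in\mathcal D$ and $y\in\mathcal K$. The three conditions follow by scaling $y$, by taking $(u,y)=(\bar u,0)$, and by taking $y=\bar y$ and differentiating. Conversely, $\langle v,C(\cdot)\rangle$ is convex for $v\in\mathcal K^\circ$. Under (10) it is minimized over $\mathcal D$ at $\bar u$, so $\langle v,C(u)-y-\bar s\rangle\ge\langle v,\bar y\rangle\ge0$.

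By (8), uniformly in $t\in[0,1]$,
$$\langle\lambda^k,\bar y\rangle\ge-O(1),\qquad \langle\lambda^k,C(\bar u+th_i)-\bar s\rangle\ge-O(1).$$
Take $t=k^{-1/2}$ and expand $C$ to first order. The remainder contributes $O(\|\lambda^k\|t^2)=O(1)$, and $\langle\lambda^k,\bar y\rangle\le0$. Hence $\langle\lambda^k,Jh_i\rangle\ge-O(\sqrt k)$.

Also, $\lambda^k\in\mathcal K^\circ$ and $\lambda_A^k/k=\bar s_A+O(k^{-1/2})$. So $p=\lambda_B^k/k$ violates (10) by $O(k^{-1/2})$. Hoffman's bound gives
$$\|\Pi z_B^k\|\le k\operatorname{dist}(\lambda_B^k/k,W)=O(\sqrt k).$$

**Step 3: summation by parts.** Square summability and Cauchy–Schwarz on a tail give
$$\sum_{k\le N}\sqrt k\,\|e^k\|=o(N).\tag{11}$$
For any orthogonal projector $M$, (5) implies
$$\langle Mz_B^N,q^N\rangle-\langle Mz_B^0,q^0\rangle=\sum_{k\le N}\|Mq^k\|^2+\sum_{k\le N}\langle Mz_B^{k-1},e_B^k\rangle .$$
With $M=\Pi$, Step 2 and (11) give $\sum_{k\le N}\|\Pi q^k\|^2=o(N)$. Together with (9), this yields
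$$\sum_{k\le N}\|q^k\|^2=o(N).\tag{12}$$
With $M=I$, we then get $\sum_{k\le N}\langle z_B^{k-1},e_B^k\rangle=o(N)$. We may replace $z_B^{k-1}$ by $z_B^k$, because $\langle q^k,e_B^k\rangle\to0$. The $A$-block is covered by (11). Hence $\sum_{k\le N}\langle z^k,e^k\rangle=o(N)$.

Since $\bar p\in W$, we have $\langle\lambda^k,e^k\rangle\ge\langle z^k,e^k\rangle$. Summing (6) gives
$$\sum_{k\le N}\big(f(u^k)-\bar f+\Phi(\lambda^k)\big)\le o(N).\tag{13}$$

**Conclusion.** The averages of $(u^k,s^k)$ lie in $\mathcal G$, and their residuals tend to $\bar s$. By (13) and convexity, their objective values have upper limit at most $\bar f$. The averages of $u^k$ are therefore bounded, with all cluster points in $\mathrm{Sol}$.

Level boundedness, closedness of $\mathcal G$ and $s^k\to\bar s$ also give $\liminf f(u^k)\ge\bar f$. So (13) implies $\sum_{k\le N}\Phi(\lambda^k)=o(N)$. With (12), the convergent sequence $E_{\bar p}^k$ has means tending to zero. Hence $\Phi(\lambda^k)\to0$.

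Finally, apply (4) at the midpoint of $(u^k,s^k)$ and $(\bar u,\bar s)$. With $\psi(u)=f(u)+\bar f-2f\big(\frac{u+\bar u}2\big)$, this gives
$$\psi(u^k)\le\Phi(\lambda^k)+2\varepsilon_k\to0 .$$
The function $\psi$ is continuous and nondecreasing along rays from $\bar u$. If $f$ is strictly convex, it is positive away from $\bar u$, and so $u^k\to\bar u$. ∎

## APPENDIX IV. PROOF OF THEOREM 4

The set $\mathcal S$ is a polyhedron, so the middle level has a multiplier and Lemma 7 applies. Below, $c\ge1$ is a common constant for the estimates of Steps 1 and 2. All indices are at least some sufficiently large $k_0$.

**Step 1: the multipliers stay close to $\Lambda$.** We use Robinson's decomposition [17]. Let $Z$ be the set of triples $(u,s,\lambda)$ such that $(u,s)$ minimizes $f(u)+\langle\lambda,s\rangle$ over $\mathcal G$. It is a finite union of polyhedra, one for each face of $\mathcal G$. Moreover, $(u,\bar s,\lambda)\in Z$ exactly when $u\in\mathrm{Sol}$ and $\lambda\in\Lambda$.

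The projection of each piece onto the variable $s$ is closed, and $s^k\to\bar s$. So for large $k$, a piece containing $(u^k,s^k,\lambda^k)$ meets $\{s=\bar s\}$. Hoffman's bound gives a point $(\tilde u^k,\bar s,\tilde\lambda^k)$ of the same piece with
$$\|u^k-\tilde u^k\|+\|\lambda^k-\tilde\lambda^k\|\le c\|e^k\|.$$
Thus $\delta_k\le(c+1)\|e^k\|$, and it suffices to study $e^k$. From (6) and $\tilde\lambda^k\in\Lambda$ we get
$$\Phi(\lambda^k)\le\langle\tilde\lambda^k-\lambda^k,e^k\rangle\le c\|e^k\|^2.\tag{14}$$

The segment joining the two points of the piece lies in $Z$. Write it as $(u_t,\bar s+te^k,\lambda_t)$ for $t\in[0,1]$. For every $\lambda\in\Lambda$,
$$f(u_t)+t\langle\lambda_t,e^k\rangle\le\bar f\le f(u_t)+t\langle\lambda,e^k\rangle .$$
Comparing the outer terms, dividing by $t$ and letting $t\to0$ gives $\langle\lambda-\tilde\lambda^k,e^k\rangle\ge0$.

Write $\Lambda=\{\lambda\in\operatorname{aff}\Lambda\mid\langle a_i,\lambda\rangle\ge b_i,\ 1\le i\le\ell\}$ with $\|a_i\|\le1$. Let $I_k$ be the set of indices active at $\tilde\lambda^k$. By Farkas' lemma,
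$$e^k\in V^\perp+\operatorname{cone}\{a_i\mid i\in I_k\}.\tag{15}$$
Let $I_\infty$ consist of the indices that lie in infinitely many $I_k$. We may assume that $I_k\subset I_\infty$ for all $k\ge k_0$.

**Step 2: an energy for each set of indices.** Put $\beta=(0,\bar s_B)$. By (5),
$$\tilde\lambda^k=\tfrac{k(k+1)}2\,\beta+k(\bar s_A,\bar\omega^k)+o(k).$$
Dividing by $k^2$ shows that $\beta\in V$ and that $\langle a_i,\beta\rangle=0$ for $i\in I_\infty$.

Now remove the term in $\beta$ and divide by $k$. Every cluster point $p$ of $(\bar\omega^k)$ satisfies $(\bar s_A,p)\in V$ and $\langle a_i,(\bar s_A,p)\rangle\ge0$ for $i\in I_\infty$. By (15), $p$ is admissible. Hence $\bar\omega^k$ converges to some $\bar p$, by Lemma 7. Passing to the limit along the indices $k$ with $i\in I_k$ gives $\langle a_i,(\bar s_A,\bar p)\rangle=0$.

For $I\subset I_\infty$, define
$$F_I=\{p\mid(\bar s_A,p)\in V,\ \langle a_i,(\bar s_A,p)\rangle=0\text{ for }i\in I\},\qquad E_I^k=\min_{p\in F_I}E_p^k .$$
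Each affine space $F_I$ contains $\bar p$, so the numbers $E_I^k$ are uniformly bounded. Define the *rank* of $I$ as $\dim F_\emptyset-\dim F_I$. If $\Lambda+\mathbb R(0,p)=\Lambda$, then $F_I+\mathbb Rp=F_I$. The rank is therefore at most $\nu$.

If $I_k\subset I$ and $p\in F_I$, then $\langle(\bar s_A,p),e^k\rangle=0$ by (15). So (7) gives
$$E_p^k+\tfrac12\|e^k\|^2\le E_p^{k-1},\qquad E_I^k+\tfrac12\|e^k\|^2\le E_I^{k-1}.\tag{16}$$

Let $v^k=(\bar s_A,\omega^k)$ and $\eta_k=\max_{|j-k|\le1}\|e^j\|$. By (5), $v^k$ is within $O(\eta_k)$ of both
$$\tilde\lambda^k-\tilde\lambda^{k-1}-k\beta\qquad\text{and}\qquad\tilde\lambda^{k+1}-\tilde\lambda^k-(k+1)\beta .$$
These vectors lie in $V$. For $i\in I_k$, their inner products with $a_i$ are respectively nonpositive and nonnegative. Therefore
$$\operatorname{dist}(v^k,V)\le c\eta_k,\qquad|\langle a_i,v^k\rangle|\le c\eta_k\quad(i\in I_k).\tag{17}$$
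Hoffman's bound also gives, for every $I\subset I_\infty$,
$$\operatorname{dist}(\omega^k,F_I)\le c\max\Big\{\operatorname{dist}(v^k,V),\ \max_{i\in I}|\langle a_i,v^k\rangle|\Big\}.\tag{18}$$

**Step 3: the case $\nu=0$.** Here $F_{I_\infty}=F_\emptyset$, so $E^k:=E_\emptyset^k$ satisfies (16) at every step. By (14), (17) and (18), $E^k\le c'\eta_k^2$ for a constant $c'$. Hence
$$E^{k+1}\le E^k\le2c'(E^{k-2}-E^{k+1}).$$
So $E^k$ decays geometrically, and so does $\|e^k\|^2\le2E^{k-1}$.

**Step 4: small residuals force a smaller rank.** Say that an interval of indices has *type $I$* if $I_k\subset I$ throughout it. Put $\kappa=1/(4c^4(5c)^{2\ell})$.

*Claim.* Suppose that $[k_1,k_2]$ has type $I$, that $E_I^{k_1}>0$, and that $\eta_k^2\le\kappa E_I^{k_1}$ on this interval. Then it also has a type $I'$ of smaller rank.

To prove this, let $\eta=(\kappa E_I^{k_1})^{1/2}$. Consider the $\ell+1$ disjoint intervals $(\rho,5c\rho]$ with $\rho=c\eta(5c)^j$ and $0\le j\le\ell$. One of them contains none of the numbers $|\langle a_i,v^{k_1}\rangle|$. Fix that $\rho$, and set
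$$I'=\{i\in I\mid|\langle a_i,v^{k_1}\rangle|\le\rho\}.$$
By (17), $I_{k_1}\subset I'$. Let $p$ be the projection of $\omega^{k_1}$ onto $F_{I'}$. By (14), (17) and (18),
$$\|\omega^{k_1}-p\|\le c\rho,\qquad E_p^{k_1}\le2c^2\rho^2\le\tfrac12E_I^{k_1}.$$
Thus $p\notin F_I$. Since $F_I\subset F_{I'}$, the set $I'$ has smaller rank.

Let $k_1<k\le k_2$, and suppose inductively that $I_j\subset I'$ for $k_1\le j<k$. By (16), $E_p^{k-1}\le E_p^{k_1}$, so $\|\omega^{k-1}-p\|\le2c\rho$. Consequently
$$\|\omega^k-\omega^{k_1}\|\le\eta+2c\rho+c\rho\le4c\rho .$$
For $i\in I\setminus I'$, we obtain $|\langle a_i,v^k\rangle|>5c\rho-4c\rho\ge c\eta_k$. By (17), $i\notin I_k$. This proves the claim.

**Step 5: counting.** Let $N_j$ be the supremum of the number of indices with $\|e^k\|>\epsilon$ in a finite interval whose type has rank at most $j$. Set $N_{-1}=0$.

Take such an interval, of type $I$. By (16), $E_I^k$ is nonincreasing on it. Split it from left to right into maximal stages $[k_1,k_2]$ satisfying $E_I^{k_2}\ge(1-\kappa/4)E_I^{k_1}$.

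The starting energies of successive stages fall by a factor $1-\kappa/4$ or better. So only $O(\log(1/\epsilon))$ stages start above $\epsilon^2/2$, uniformly in the interval. Once the energy is at most $\epsilon^2/2$, all later indices of the interval have $\|e^k\|\le\epsilon$.

Consider a stage that starts above $\epsilon^2/2$. By (16), $\|e^k\|^2\le\frac\kappa2E_I^{k_1}$ for $k_1<k\le k_2$. Hence $\eta_k^2\le\kappa E_I^{k_1+2}$ on $[k_1+2,k_2-1]$. By Step 4, this subinterval is empty or has a type of smaller rank. Therefore
$$N_j\le1+(3+N_{j-1})\cdot O(\log(1/\epsilon)).$$

**Conclusion.** By induction, $N_\nu=O(\log^{\nu+1}(1/\epsilon))$. Every interval $[k_0,N]$ has type $I_\infty$, which proves the count. Grouping the errors by dyadic size gives $\sum_k\delta_k<\infty$. ∎

## APPENDIX V. PROOF OF THEOREM 6

For $m\le2$, Algorithm 1 is consistent by Theorem 4. Now consider any consistent rule.

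**Step 1: generating functions.** On a test problem, let $U(x)=\sum_{k\ge1}u^kx^{k-1}$ and $h_a=a^\top Ha$. The optimality condition is
$$\sigma(u^k-u^*)+a^\top\big(P\zeta^{k-1}+\Gamma C(u^k)\big)=0.$$
Taking generating functions gives
$$(1-x)U(x)=\frac{\sigma u^*+a^\top H(x)b}{\sigma+h_a(x)}.\tag{19}$$
Since $u^k$ converges, $U$ is holomorphic in the open unit disc. By Abel's theorem, (19) tends to $\lim u^k$ as $x\uparrow1$.

**Step 2: only simple and double poles occur.** This is the classical root-locus argument. Take $b=0$ and $u^*=1$, so that the solution is $0$. For every $\sigma>0$, the function $\sigma/(\sigma+h_a)$ has no pole in the disc and tends to zero as $x\uparrow1$. So the rational function $h_a$ takes no negative real value in the disc, and it has a pole at $1$:
$$h_a(x)=\alpha(1-x)^{-n}\big(1+O(1-x)\big),\qquad n\ge1 .$$
Taking $x$ real shows that $\alpha>0$.

For small $\rho>0$, the arc $x=1-\rho\exp(\mathrm i\phi)$, $0\le\phi\le2\pi/5$, lies in the disc. Along it, the argument of $h_a$ moves continuously from $0$ to $-2n\pi/5+O(\rho)$. If $n\ge3$, it passes through $-\pi$, which is impossible. Thus $n\in\{1,2\}$ for every $a\ne0$. In particular, the pole of each $H_{ii}$ has order $n_i\in\{1,2\}$.

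**Step 3: higher priority requires higher order.** Let $\mathbf e_i$ denote the coordinate vectors. For $i<j$, take $a_\pm=\mathbf e_i\pm\mathbf e_j$, $b=\mathbf e_j$, $u^*=0$ and $\sigma=1$. The solution is $0$, so (19) gives
$$H_{ij}\pm H_{jj}=o(h_{a_\pm})\qquad(x\uparrow1).$$
Both $h_{a_+}$ and $h_{a_-}$ tend to $+\infty$, and their sum is $2(H_{ii}+H_{jj})$. Subtracting the two relations yields $H_{jj}=o(H_{ii}+H_{jj})$. Hence $n_i>n_j$.

**Conclusion.** We have $2\ge n_1>\dots>n_m\ge1$. Therefore $m\le2$, and $(n_1,n_2)=(2,1)$ when $m=2$. ∎
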